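# Fingerprints That Measure Distance: Hamming Sketches Homomorphic under Concatenation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Karp–Rabin fingerprint of a concatenation $xy$ can be computed from the fingerprints of $x$ and $y$, but it only tests equality. Random projections estimate Hamming distance, but a piece of a file can be projected only once its position in the file is known.

We construct one sketch with both abilities. For strings of length at most $n$ over an alphabet of polynomial size, the sketch of $xy$ is an exact function of the sketches of $x$ and $y$. For inputs chosen independently of the shared randomness, with high probability a sketch has $\varepsilon^{-2}\,2^{O(\sqrt{\log n\log\log n})}$ bits, and two sketches give the Hamming distance within a factor $1\pm\varepsilon$, however large or small that distance is. For $\varepsilon\ge n^{-1/2}$ the size is optimal up to a factor $n^{o(1)}$.

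The sketch is not linear, and we prove that it cannot be. Over an alphabet of size $n^3$, a linear sketch that is homomorphic under concatenation, or under cyclic shifts, needs $\Omega(n/(\alpha\log n))$ bits to approximate the distance within a factor $\alpha$.

**Keywords:** fingerprinting; sketching; Hamming distance; mergeable summaries

## 1. INTRODUCTION

The fingerprint of Karp and Rabin [12] owes much of its usefulness to the fact that fingerprints can be concatenated. A file can be cut anywhere, and each piece fingerprinted by a machine that knows nothing about the other pieces. The results can then be combined in any order, with repetitions, to fingerprint any file assembled from those pieces. This extends to a few errors: a concatenable sketch of $O(k\log n)$ bits recovers up to $k$ mismatches [8]. Its size, however, grows linearly with the distance.

The Hamming distance $H(x,y)$ can also be estimated within a factor $1\pm\varepsilon$ from sketches of $\varepsilon^{-2}\operatorname{polylog} n$ bits, whatever its value [1, 13]. These sketches attach separate random coefficients to each position. If a piece moves by one position, its sketch is of no further use.

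We ask whether a single small sketch can be concatenated like the first kind and estimate distances like the second.

**Homomorphic Fingerprints.** Andoni, Goldberger, McGregor and Porat [2] proposed a general study of lossy compression that supports operations on the compressed data, and took misalignment as their test case. They considered the *shift distance* $\operatorname{sh}(x,y)$, the least Hamming distance between $x$ and a rotation of $y$. Their sketch is linear and homomorphic under rotations. It computes shift distances up to $t$ using $(t+D(n))\operatorname{polylog} n$ bits, where $D(n)$ is the number of divisors of $n$. They asked for a multiplicative approximation of large distances.

For the shift distance, polylogarithmic sketches give an $O(\log^2 n)$ approximation [3]. A $1\pm\varepsilon$ approximation was obtained with $\tilde O(\varepsilon^{-2}\sqrt n)$ bits by Crouch and McGregor [9]. Golan et al. [11] improved this to $\tilde O(\min(\varepsilon^{-2}\sqrt k,\varepsilon^{-1.5}\sqrt n))$ bits for distances up to $k$. For the related problem of approximately matching a pattern of length $m$ against a stream, Uznański [19] recently reached space $\varepsilon^{-8/5}m^{2/5+o(1)}$.

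Concatenation is more demanding than rotation. A shift sketch is computed from the whole string and must tolerate one unknown offset. A concatenable sketch is computed from other sketches, through as many as $n-1$ merges, and two strings to be compared may have been cut in unrelated places. We know of no earlier concatenable sketch of size $n^{1-\Omega(1)}$ with a constant approximation factor.

### 1.1 Our Results and Discussion

All parties share random coins, and inputs are fixed independently of those coins. Alphabets have size polynomial in $n$.

1. *Concatenation Sketch* (Theorem 2). We give a sketch $h$ for which $h(xy)$ is always determined by $h(x)$ and $h(y)$. With high probability it has $\varepsilon^{-2}2^{O(\sqrt{\log n\log\log n})}$ bits and estimates Hamming distance within a factor $1\pm\varepsilon$.

Because the homomorphism is exact, accuracy does not depend on the number or order of the merges. Even without concatenation, $\Omega(\varepsilon^{-2})$ bits are necessary for $\varepsilon\ge n^{-1/2}$ [7]. The result extends to $\ell_p$ distances for $0<p\le2$. It also gives $1\pm\varepsilon$ estimates of the shift distance between strings assembled from separately sketched pieces (Section 3.5).

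2. *Lower Bound for Linear Sketches* (Theorem 8). Over an alphabet of size $n^3$, consider a linear sketch that is homomorphic under concatenation or under rotation. It needs $\Omega(t/\log n)$ bits just to distinguish distance at most $t$ from distance at least $\lfloor n/3\rfloor$.

Thus the answer to the question of [2] depends on linearity. In the linear homomorphic model of that paper, over large alphabets, approximation can reduce the term $t$ by at most polylogarithmic factors. Without linearity, subpolynomial size suffices even for arbitrary concatenations.

## 2. TECHNIQUES AND PRELIMINARIES

We first explain the ideas behind the sketch and then fix the analytic tools.

### 2.1 Our Techniques

View a string as a signal $f_0$ indexed by the integers. We build signals $f_1,\dots,f_T$, each obtained from the previous one by a local rule that is the same at every position. We want two properties. Each step should preserve the distance between signals, and any $B^j$ consecutive values of $f_j$ should have a short description, where $B\approx n^{1/T}$.

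Given such a hierarchy, the sketch stores each $f_j$ only near the two ends of the string. This is enough to recompute all levels around a junction. Locally consistent parsing [15] uses boundaries in the same way. The difficulty is to preserve Hamming distance within $1\pm\varepsilon$.

A natural way to obtain short descriptions is to keep a few coefficients of the Fourier transform of a sliding window. As the window moves, each coefficient rotates at a known speed and otherwise changes slowly, so its whole trajectory is cheap to store. Sampling frequencies according to their energy, as in [9, 19], then estimates inner products. The error, however, is proportional to the norms of the windows, and we need it to be proportional to their distance.

We therefore first pass the signal through a random linear filter and reduce the output modulo a scale $s$, obtaining a signal on the unit circle. When two windows are at squared distance about $s^2$, additive error for the reduced signals is relative error for the original ones. We do not know the right scale, and it varies along the string, so we sum over all scales. Scales that are too large contribute nothing in expectation but add a great deal of noise. We silence them by multiplying with *gates*, which are random factors that have mean almost $1$ when the scale is needed and are almost $0$ when it is far too large.

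The resulting estimate is a *difference* of two squared Euclidean distances between the new signals. The next level must estimate both terms, and their sum may exceed their difference by a polylogarithmic factor. After $T$ levels the cancellation is $(\log n)^{O(T)}$, which we overcome by averaging. Balancing this against $n^{1/T}$ gives our bound.

Several ingredients are borrowed. Reduction to the circle is the random Fourier feature map [17], and summing over scales follows Assouad [6]. Our frequency sampler is a Lipschitz variant of precision sampling and coordinated threshold sampling [4, 10]. Cascades of filters and nonlinearities appear in [14]. Embedding substrings level by level, with the same balance of parameters, appears in [16, 5].

### 2.2 Analytic Preliminaries

Throughout, $N$ is a sufficiently large power of two and $\lambda=100\log_2N$. The symbol $\zeta$ stands for any quantity of absolute value at most $N^{-20}\lambda^{O(1)}$. We write $\operatorname{cis}t=\cos t+\sqrt{-1}\sin t$.

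If $X$ is computed from one input, then $X'$ is the same quantity computed from a second input with the same randomness, and $\Delta X=X-X'$.

A *signed space* is a space $\mathbb R^D$ with a sign attached to each coordinate. Besides the Euclidean inner product and norm, it carries the form
$$[u,v]=\sum_k\pm u_kv_k .$$
A complex coordinate counts as two real coordinates of the same sign. The form adds under direct sums and multiplies under tensor products.

A *signal* is a map $f$ from $\mathbb Z$ to a signed space. For a pair $f,f'$ that differ at finitely many positions, the *energy* and *signed energy* of their difference are
$$\mathcal E(f)=\sum_i\|\Delta f(i)\|^2,\qquad Q(f)=\sum_i[\Delta f(i),\Delta f(i)] .$$
A map between sequences is *local with radius $\rho$* if its output at $i$ is one fixed function, independent of $i$, of the inputs at $i-\rho,\dots,i+\rho$.

The *soft threshold* $S_\tau(a)$ is the complex number $a$ minus its projection onto the disc of radius $\tau$ about $0$. It is $1$-Lipschitz in $a$ and vanishes for $|a|\le\tau$. It also satisfies $|S_\tau(a)-S_\sigma(a)|\le|\tau-\sigma|$.

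A *scale* is a power of two $s$ with $N^{-3}\le s\le N$. There are $O(\lambda)$ scales.

**Lemma 1 (Scale Decomposition).** *There are a bounded function $\psi$ with $\psi(t)=0$ for $|t|\le1$, a constant $c>0$, and a random pair $(\omega,\eta)\in\mathbb R\times\{\pm1\}$ with $\mathbb E\omega^2<\infty$, none depending on $N$, such that*
$$\psi(t)=c\,\mathbb E[\eta\cos\omega t]\quad\text{for all }t.$$
*Moreover, if $t$ is a centered Gaussian of variance $v\le N$, then*
$$\sum_{\text{scales }s}s^2\,\mathbb E\,\psi(t/s)=v+O(N^{-6}).$$

*Proof.* Let $\beta:\mathbb R\to[0,1]$ be smooth and even, equal to $1$ for $|t|\le1$ and to $0$ for $|t|\ge2$. Put $\psi(t)=t^2(\beta(t/2)-\beta(t))$. This function is even, smooth and compactly supported. Hence $\psi(t)=\int\hat\psi(\omega)\cos(\omega t)\,d\omega$ for a real, rapidly decreasing $\hat\psi$. Let $c=\int|\hat\psi|$, draw $\omega$ with density $|\hat\psi|/c$, and let $\eta$ be the sign of $\hat\psi(\omega)$.

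The sum $\sum_s s^2\psi(t/s)$ telescopes to $t^2(\beta(t/2N)-\beta(N^3t))$. This lies between $0$ and $t^2$, and equals $t^2$ when $2N^{-3}\le|t|\le2N$. Smaller values of $|t|$ contribute an error of at most $4N^{-6}$. Larger values contribute an exponentially small error, since $v\le N$. □

## 3. UPPER BOUNDS

We state the main theorem and derive it from a lemma about a single level of the hierarchy. That lemma is proved in Sections 3.2 and 3.3.

### 3.1 The Basic Sketch

**Theorem 2 (Concatenation Sketch).** *Let $|\Sigma|\le\operatorname{poly}(n)$ and $0<\varepsilon\le1/2$. There is a randomized function $h$, from strings over $\Sigma$ of length at most $n$ to bit strings, with the following properties. The algorithms in items 1 and 2 have access to its randomness.*

1. *Sketch: For any fixed $x,y$ of equal length, from $h(x)$ and $h(y)$ one can compute a number that lies in $(1\pm\varepsilon)H(x,y)$ with probability at least $1-n^{-10}$.*
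2. *Concatenation homomorphism: For every outcome of the randomness and all $x,y$ with $|xy|\le n$, one can compute $h(xy)$ from $h(x)$ and $h(y)$.*
3. *Size: For any fixed $z$, with probability at least $1-n^{-10}$, the sketches of $z$ and of all its substrings have at most $\varepsilon^{-2}2^{O(\sqrt{\log n\log\log n})}$ bits each.*

We may assume that $n$ is large and $\varepsilon\ge n^{-1/2}$, since otherwise $h(x)=x$ suffices.

**Lemma 3 (Coarsening).** *Let $L,M\le N$ be positive integers and let $R=\lambda L$. For every signed space there is a random local map of radius $4R$ that turns a signal $f$ in that space into a sequence of* records*. The record at $i$, together with the randomness, determines a vector $\Phi(i)$ in a new signed space. The following hold.*

*(a) Fix $f$ and an interval $I$ of at most $L$ positions. With probability at least $1-N^{-90}$, the records on $I$ can be recovered exactly from the randomness and a description of $O(M\lambda^7)$ bits. The description is computed from the values of $f$ within distance $4R$ of $I$.*

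*(b) Fix $f,f'$ that agree outside an interval of length $N$ and have $\mathcal E(f)\le N$. Then*
$$\mathbb E\,\mathcal E(\Phi)\le\lambda^8(\mathcal E(f)+1),\qquad \mathbb E\,|Q(\Phi)-Q(f)|\le\frac{\lambda^8(\mathcal E(f)+1)}{\sqrt M}.$$

**Sketch Outline.** Let $N$ be the least power of two that is at least $n^2$, and set
$$T=\Big\lceil\sqrt{\tfrac{\log n}{\log\log n}}\Big\rceil,\quad B=\lceil n^{1/T}\rceil,\quad \kappa=11T\lambda^8,\quad M=\big\lceil(2T\kappa^T/\varepsilon)^2\big\rceil .$$
Both $B$ and $\kappa^T$ are $2^{O(\sqrt{\log n\log\log n})}$. Put $L_j=B^j$ and
$$\rho_j=4\lambda(L_1+\dots+L_j)\le8\lambda L_j,\qquad \rho_0=0.$$
The numbers $M$, $L_T$ and $\rho_T$ are at most $n^{1+o(1)}$.

1. *Initialization.* Pad $x$ with blanks on both sides to a two-way infinite string. The level-$0$ record at $i$ is the symbol at $i$. Let $f_0(i)=\mathbf e_a/\sqrt2$ if that symbol is $a\in\Sigma$, and let $f_0(i)=0$ if it is a blank. Here $\mathbf e_a$ is a standard basis vector and all signs are positive.

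2. *Levels.* For $j=1,\dots,T$, apply Lemma 3 to $f_{j-1}$, with parameters $L_j,M$ and fresh randomness. This gives the level-$j$ records and the signal $f_j=\Phi$. The level-$j$ records are a local function of the padded string, with radius $\rho_j$.

3. *Sketch construction.* Call position $i$ *$j$-interior* to $x$ if $i-\rho_j,\dots,i+\rho_j$ all lie in $x$. The sketch consists of $|x|$ and, for $0\le j\le T$, the level-$j$ records at the $j$-interior positions within distance $3\rho_{j+1}$ of an end of $x$.

4. *Query.* Given the sketches of $x$ and $y$, recover their top signals $f_T,f_T'$ and output $Q(f_T)$.

An encoding of the data in step 3 may give each interval of records either explicitly or by a description from Lemma 3(a). We let $h(x)$ be the shortest correct encoding, breaking ties lexicographically. Thus $h(x)$ and the stored data determine each other.

**Details and Analysis.** We begin with the homomorphism. The padded string $xy$ has four pieces: blanks, $x$, $y$, and blanks. They are separated by three *cuts*.

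**Lemma 4.** *For every $j\le T$, the sketches $h(x)$ and $h(y)$ determine the level-$j$ records of the padded string $xy$ at all positions within distance $3\rho_{j+1}$ of a cut.*

*Proof.* We use induction on $j$. Let $i$ be such a position.

Suppose that $i$ is $j$-interior to $x$ or to $y$. The cut nearest to $i$ is an end of that piece, so the sketch of that piece stores a record for $i$. By locality, this is also the record of $xy$ at $i$.

If $i$ is $j$-interior to a blank piece, its record is that of the all-blank string, which is known.

In the remaining case $j\ge1$ and $i$ is within $\rho_j$ of a cut. Its record is a function of the level-$(j-1)$ records within $4\lambda L_j\le\rho_j$ of $i$. These lie within $2\rho_j$ of the cut, and so are known by induction. □

The records in Lemma 4 include everything stored in $h(xy)$, which proves item 2. Now take $y$ to be empty. Since $\rho_{T+1}\ge n$, the lemma recovers $f_T$ at every position within $\rho_T$ of $x$. Elsewhere $f_T$ takes its all-blank value. Hence the query can be carried out.

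*Accuracy.* If $x=y$, the output is $0$. Otherwise let $H=H(x,y)\ge1$, so that $\mathcal E(f_0)=Q(f_0)=H$. Condition on the levels below $j$, and suppose $\mathcal E(f_{j-1})\le N$. The signals $f_{j-1},f'_{j-1}$ agree outside an interval of length $n+2\rho_T\le N$. By Lemma 3(b) and Markov's inequality, with probability at least $1-1/(5T)$ we have both
$$\mathcal E(f_j)+1\le\kappa\,(\mathcal E(f_{j-1})+1),\qquad |Q(f_j)-Q(f_{j-1})|\le\frac{\kappa\,(\mathcal E(f_{j-1})+1)}{\sqrt M}.$$
As long as these inequalities hold, $\mathcal E(f_j)+1\le2H\kappa^j\le N$, so the lemma applies at the next level too. With probability at least $4/5$ they hold at all levels, and then
$$|Q(f_T)-H|\le\frac{2TH\kappa^T}{\sqrt M}\le\varepsilon H .$$
We keep $O(\log n)$ independent copies of the sketch and output the median. This proves item 1.

*Size.* Fix $z$. Apply Lemma 3(a) to every copy, every level $j\ge1$, and every interval of at most $L_j$ positions in $z$. By a union bound, all these descriptions are short and correct with probability at least $1-n^{-10}$.

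By locality, the records stored for a substring of $z$ are also records of $z$. At level $j\ge1$ they are covered by $O(\rho_{j+1}/L_j)=O(\lambda B)$ such intervals. Level $0$ consists of $O(\lambda B)$ symbols. The total size is therefore
$$O(TBM\lambda^8\log n)=\varepsilon^{-2}\,2^{O(\sqrt{\log n\log\log n})}.$$
This proves Theorem 2, given Lemma 3.

### 3.2 Probing a Signal on the Unit Circle

Fix $L\le N$ and $R=\lambda L$. Define the window $w(u)=c_Le^{-u^2/L^2}$ for integers $|u|\le R$, and $w(u)=0$ otherwise. The factor $c_L=\Theta(L^{-1/2})$ is chosen so that $\sum_uw(u)^2=1$.

**Lemma 5 (Probes).** *There is a random local map of radius $R$, called a* probe*, that turns a sequence $F$ of complex numbers of modulus $1$ into a signal $\phi$. For all fixed $F,F'$ and $i$,*
$$\mathbb E[\phi(i),\phi'(i)]=\operatorname{Re}\sum_uw(u)^2F(i+u)\overline{F'(i+u)}+\zeta,\qquad \mathbb E\big([\phi(i),\phi'(i)]^2\big)=O(\lambda),\tag{1}$$
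$$\mathbb E\|\phi(i)\|^2=O(\lambda),\qquad \mathbb E\|\Delta\phi(i)\|^2\le O(\lambda)\sum_uw(u)^2|\Delta F(i+u)|^2+\zeta.\tag{2}$$
*For fixed $F$ and an interval $I$ of at most $L$ positions, with probability $1-O(N^{-100})$ the values of $\phi$ on $I$ can be recovered exactly from the randomness and $O(\lambda^3)$ bits. These bits are computed from the values of $F$ within distance $R$ of $I$.*

*Proof.* **Construction.** Let $P=4R$. For $0\le\theta<P$ put
$$A_\theta(i)=P^{-1/2}\sum_uw(u)F(i+u)\operatorname{cis}(-2\pi\theta u/P).$$
By Parseval's identity, $A(i)$ is a unit vector. The sum in (1) equals $\langle A(i),A'(i)\rangle$, and the sum in (2) equals $\|\Delta A(i)\|^2$.

For each $\theta$ and each $\tau\in\{1,\frac12,\dots,2^{1-\lambda}\}$, *mark* the pair $(\theta,\tau)$ independently with probability $\tau^2$. The same marks are used at every position. Each marked pair contributes two complex coordinates to $\phi(i)$:
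$$S_{\tau/2}(A_\theta(i))/\tau\ \text{ with sign }+,\qquad S_\tau(A_\theta(i))/\tau\ \text{ with sign }-.$$
Finally, let $\delta=2^{-\lambda}$ and draw one number $r$ uniformly from $[0,1)$. Round every real coordinate $v$ to $\delta\lfloor v/\delta+r\rfloor$. Zero coordinates remain zero.

**Moments.** Rounding moves $\phi(i)$ by at most $\delta\sqrt{4\lambda P}\le N^{-90}$. It therefore suffices to prove (1) and (2) before rounding.

Soft thresholds are $1$-Lipschitz and fix $0$. So each of the $\lambda$ values of $\tau$ contributes at most $2$ to $\mathbb E\|\phi(i)\|^2$, and at most $2\|\Delta A(i)\|^2$ to $\mathbb E\|\Delta\phi(i)\|^2$. This gives (2).

Write $a=A_\theta(i)$ and $a'=A'_\theta(i)$. A marked pair contributes $D_{\theta,\tau}/\tau^2$ to $[\phi(i),\phi'(i)]$, where
$$D_{\theta,\tau}=\operatorname{Re}\Big(S_{\tau/2}(a)\overline{S_{\tau/2}(a')}-S_\tau(a)\overline{S_\tau(a')}\Big),\qquad|D_{\theta,\tau}|\le\frac\tau2(|a|+|a'|).$$
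The expectation is $\sum_{\theta,\tau}D_{\theta,\tau}$. Since $S_1(a)=0$, this telescopes to
$$\operatorname{Re}\sum_\theta S_\delta(a)\overline{S_\delta(a')}=\operatorname{Re}\langle A(i),A'(i)\rangle+\zeta .$$
The variance is at most
$$\sum_{\theta,\tau}\frac{D_{\theta,\tau}^2}{\tau^2}\le\lambda\sum_\theta\frac{(|a|+|a'|)^2}{4}\le\lambda .$$
This gives (1).

**Description.** Translate $I$ so that it starts at $0$. Let $U$ be the interval of positions within distance $R$ of $I$, so that $|U|\le P$. For $i\in I$, expand the untruncated window as
$$c_Le^{-(u-i)^2/L^2}=\sum_{k\ge0}b_k(i)\,w_k(u),$$
where
$$b_k(i)=e^{-i^2/L^2}(i/L)^k,\qquad w_k(u)=c_Le^{-u^2/L^2}\frac{(2u/L)^k}{k!}.$$
We have $0\le b_k(i)\le1$. The inequality $(4|u|/L)^k/k!\le e^{4|u|/L}$ gives
$$\sum_uw_k(u)^2\le4^{-k}c_L^2\sum_ue^{-2u^2/L^2+8|u|/L}=O(4^{-k}).$$
Define
$$C_{k,\theta}=P^{-1/2}\sum_{u\in U}w_k(u)F(u)\operatorname{cis}(-2\pi\theta u/P).$$
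By Parseval's identity, $\sum_\theta|C_{k,\theta}|^2=O(4^{-k})$. Truncating the window changes each of its values by at most $e^{-\lambda^2}$. Hence, for all $i\in I$,
$$A_\theta(i)=\operatorname{cis}(2\pi\theta i/P)\sum_{k<4\lambda}b_k(i)\,C_{k,\theta}+O(2^{-4\lambda}).\tag{3}$$

Let $m_\theta=\max_{i\in I}|A_\theta(i)|$. By (3) and the triangle inequality, $\sum_\theta m_\theta^2=O(1)$. Call $(\theta,\tau)$ *active* if it is marked and $m_\theta>\tau/2$. All other marked pairs give zero coordinates throughout $I$.

For each $\tau$, only $O(\tau^{-2})$ frequencies have $m_\theta>\tau/2$. So the expected number of active pairs is $O(\lambda)$. By a Chernoff bound, their number is $O(\lambda)$ with probability at least $1-2^{-\lambda}$.

The description lists $|I|$, the active pairs, and for each active pair the numbers $C_{k,\theta}$ with $k<4\lambda$, to precision $2^{-5\lambda}$. This takes $O(\lambda^3)$ bits. Through (3), it approximates every unrounded coordinate on $I$ within $O(2^{-3\lambda})$. The decoder rounds these approximations.

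The approximations do not depend on $r$. Each therefore rounds differently from the true value with probability $O(2^{-3\lambda}/\delta)=O(2^{-2\lambda})$. A union bound over at most $4\lambda PL$ coordinates completes the proof. □

### 3.3 Proof of the Coarsening Lemma

We first construct one copy of the map, for a signal $f$ whose coordinates all have positive sign. Put
$$e_\rho(i)=\sum_{|u|\le\rho}\|\Delta f(i+u)\|^2 .$$
A *filter of radius $\rho$* is the real sequence
$$p(i)=\sum_{|u|\le\rho}\langle g_u,f(i+u)\rangle,$$
where the $g_u$ are independent standard Gaussian vectors. The difference $\Delta p(i)$ is a centered Gaussian of variance $e_\rho(i)$.

For each scale $s$ we build one value probe and two gates, all with independent randomness.

**Value probes.** Draw a filter $p$ of radius $R$ and a pair $(\omega,\eta)$ from Lemma 1. Let $\phi_s$ be a probe of $\operatorname{cis}(\omega p/s)$, with all signs multiplied by $\eta$. Set $V_s(i)=[\phi_s(i),\phi'_s(i)]$. Lemmas 1 and 5 give
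$$c\,\mathbb EV_s(i)=\sum_uw(u)^2\,\mathbb E\,\psi\big(\Delta p(i+u)/s\big)+\zeta,\qquad\mathbb EV_s(i)^2=O(\lambda).\tag{4}$$
The function $\operatorname{cis}$ is $1$-Lipschitz, $\mathbb E\omega^2=O(1)$, and $e_R(i+u)\le e_{2R}(i)$ for $|u|\le R$. So (2) gives
$$\mathbb E\|\phi_s(i)\|^2=O(\lambda),\qquad\mathbb E\|\Delta\phi_s(i)\|^2\le O(\lambda)\,e_{2R}(i)/s^2+\zeta.\tag{5}$$

**Gates.** Draw $\lambda^3$ independent filters $p$ of radius $3R$. Apply an independent probe to each sequence $\operatorname{cis}(\sqrt\lambda\,p/s)$, and let $\xi(i)$ be the direct sum of the outputs. With a further standard Gaussian vector $g$, define
$$\gamma(i)=\big(1,\ \cos\langle g,\xi(i)\rangle,\ \sin\langle g,\xi(i)\rangle\big),\quad\text{with signs }(+,-,-).$$
Let $G(i)=[\gamma(i),\gamma'(i)]=1-\cos\langle g,\Delta\xi(i)\rangle$. At every position,
$$[\gamma,\gamma]=0,\quad\|\gamma\|^2=2,\quad\|\Delta\gamma\|^2=2G,\quad0\le G\le2,\quad\mathbb EG=1-\mathbb E\,e^{-\|\Delta\xi\|^2/2}.$$
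We claim that
$$\mathbb EG(i)\le O(\lambda^5)\,e_{4R}(i)/s^2+\zeta,\tag{6}$$
$$\mathbb EG(i)=1-\zeta\quad\text{whenever }e_{2R}(i)\ge s^2/\lambda.\tag{7}$$

Both claims use the inequalities $e_{2R}(i)\le e_{3R}(i+u)\le e_{4R}(i)$, valid for $|u|\le R$.

For (6), we have $\mathbb EG\le\frac12\mathbb E\|\Delta\xi\|^2$. By (2), each of the $\lambda^3$ probes contributes at most $O(\lambda^2)e_{4R}(i)/s^2+\zeta$ to this bound.

For (7), consider one of the probes $\phi$, and let
$$Z=[\Delta\phi(i),\Delta\phi(i)]\le\|\Delta\phi(i)\|^2 .$$
The hypothesis implies $\mathbb E\cos(\sqrt\lambda\,\Delta p(i+u)/s)\le e^{-1/2}$ for all $|u|\le R$. Expanding $Z$ and applying (1) to each term gives
$$\mathbb EZ\ge2-2e^{-1/2}-\zeta\ge\tfrac34,\qquad\mathbb EZ^2=O(\lambda).$$
By the Cauchy–Schwarz inequality,
$$\tfrac38\le\mathbb E\big(Z\,\mathbf 1_{Z\ge3/8}\big)\le\sqrt{\mathbb EZ^2\cdot\Pr(Z\ge3/8)} .$$
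Thus $Z\ge3/8$ with probability $\Omega(1/\lambda)$, and so $\mathbb E\,e^{-\|\Delta\phi(i)\|^2/2}\le1-\Omega(1/\lambda)$. The $\lambda^3$ probes are independent, so $\mathbb E\,e^{-\|\Delta\xi(i)\|^2/2}\le e^{-\Omega(\lambda^2)}$. This proves (7).

**The new signal.** Let $\gamma_{s,1}$ and $\gamma_{s,2}$ be the two gates of scale $s$, with values $G_{s,1}$ and $G_{s,2}$. Define
$$\Phi(i)=\sqrt{\frac{c}{2(2R+1)}}\ \bigoplus_s\ s\cdot\gamma_{s,1}(i)\otimes\gamma_{s,2}(i)\otimes\phi_s(i),$$
and reverse all signs. The record at $i$ is the list of outputs at $i$ of all the probes used. It determines $\Phi(i)$, and it is a local function of $f$ with radius $4R$.

Since $[\gamma,\gamma]=0$, we have $[\Phi(i),\Phi(i)]=[\Phi'(i),\Phi'(i)]=0$. Therefore
$$[\Delta\Phi(i),\Delta\Phi(i)]=-2[\Phi(i),\Phi'(i)]=\frac c{2R+1}\sum_ss^2\,G_{s,1}(i)\,G_{s,2}(i)\,V_s(i).\tag{8}$$

Now assume the hypotheses of part (b). Then $\Delta\Phi$ vanishes except within distance $4R$ of the interval on which $f$ and $f'$ may differ. We sum only over these positions, and there are at most $N^2$ of them.

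*Mean.* By independence, $\mathbb E(G_{s,1}G_{s,2}V_s)=(\mathbb EG_{s,1})^2\,\mathbb EV_s$. We claim that this equals $\mathbb EV_s+\zeta$ at every position $i$.

If $e_{2R}(i)\ge s^2/\lambda$, the claim follows from (7). Otherwise every $\Delta p(i+u)$ in (4) has variance below $s^2/\lambda$, and so exceeds $s$ in absolute value with probability at most $2e^{-\lambda/2}$. The function $\psi$ is bounded and vanishes for $|t|\le1$. Hence $\mathbb EV_s(i)=\zeta$, and the claim holds again.

Substituting (4) into (8) and applying Lemma 1, we obtain
$$\mathbb E[\Delta\Phi(i),\Delta\Phi(i)]=\frac1{2R+1}\sum_uw(u)^2e_R(i+u)+O(N^{-6}).$$
Since $\sum_ie_R(i)=(2R+1)\mathcal E(f)$, summing over $i$ gives
$$\mathbb E\,Q(\Phi)=\mathcal E(f)+O(N^{-4}).\tag{9}$$

*Second moment.* We have $G^2\le2G$. By independence, (4) and (6),
$$\sqrt{\mathbb E\big(s^2G_{s,1}G_{s,2}V_s\big)^2}\ \le\ 2s^2\,\mathbb EG_{s,1}\sqrt{\mathbb EV_s^2}\ \le\ O(\lambda^6)\,e_{4R}(i)+s^2\zeta .$$
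This is the step that needs two gates. Now apply the triangle inequality in $L^2$ over all scales and positions, which requires no independence between positions. Since $\sum_ie_{4R}(i)=(8R+1)\mathcal E(f)$, we get
$$\sqrt{\mathbb E\,Q(\Phi)^2}\le O(\lambda^7)\,\mathcal E(f)+O(N^{-4}).\tag{10}$$

*Energy.* Changing one tensor factor at a time gives
$$\|\Delta(\gamma_{s,1}\otimes\gamma_{s,2}\otimes\phi_s)\|^2\le12(G_{s,1}+G_{s,2})\|\phi_s\|^2+12\|\Delta\phi_s\|^2 .$$
By independence, (5) and (6), the expectation at position $i$ is at most $O(\lambda^6)e_{4R}(i)/s^2+\zeta$. Multiplying by $cs^2/(2(2R+1))$ and summing over $s$ and $i$ yields
$$\mathbb E\,\mathcal E(\Phi)\le O(\lambda^7)\,\mathcal E(f)+O(N^{-4}).\tag{11}$$

**General signs and averaging.** Split an arbitrary signal as $f=f^+\oplus f^-$ according to the signs of its coordinates. Then
$$Q(f)=\mathcal E(f^+)-\mathcal E(f^-),\qquad\mathcal E(f)=\mathcal E(f^+)+\mathcal E(f^-).$$
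Apply the construction to $f^+$ and $f^-$ separately, treating both as positive. Reverse the signs of the second output and take the direct sum. Finally, take the direct sum of $M$ independent copies of this map, scaled by $M^{-1/2}$.

The energy and signed energy of the result are the averages of those of the copies. So (11) gives the first inequality in (b). By (9) and (10),
$$\mathbb E\,|Q(\Phi)-Q(f)|\le O(N^{-4})+O(\lambda^7)\,\frac{\mathcal E(f)+1}{\sqrt M}.$$
Since $M\le N$ and $N$ is large, this gives the second inequality.

A record consists of the outputs of $O(M\lambda^4)$ probes. The input of each probe is independent of that probe's own randomness. Part (a) thus follows from Lemma 5 and a union bound. This completes the proofs of Lemma 3 and Theorem 2. □

### 3.4 Avoiding Exhaustive Search

Finding the shortest encoding in Section 3.1 may take exponential time. It serves only to make the bit string canonical. If any short encoding of the same records is acceptable, then merges and queries take $\operatorname{poly}(n)$ operations on real numbers, counting elementary functions and rounding at unit cost.

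Suppose that a string $z$ is assembled by concatenations, and that the event in the size analysis holds for $z$. Let $J$ be the $j$-interior of the current string, for some $j\ge1$. We cover the stored positions by described subintervals of $J$, each of length $\min(L_j,|J|)$. A minimal such cover has $O(\lambda B)$ members.

To merge, decode both sketches and follow the proof of Lemma 4. Keep the old intervals of full length $L_j$. Any required position that they miss is within $\rho_j+L_j$ of a cut. The description of an interval containing that position depends only on level-$(j-1)$ records within $\rho_j+2L_j+4\lambda L_j\le3\rho_j$ of the cut, and these records are available. Add such intervals and pass to a minimal cover. All vectors involved have polynomial dimension, so every step takes polynomially many operations.

### 3.5 Extension to Other Distances

**Corollary 6 ($\ell_p$ Distances).** *Let $\Sigma=\{0,\dots,m-1\}$ with $m\le\operatorname{poly}(n)$, and let $0<p\le2$. Theorem 2 holds with $\sum_i|x_i-y_i|^p$ in place of $H(x,y)$.*

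*Proof.* By Schoenberg's theorem [18], there are Euclidean vectors $v_a$ with $\|v_a-v_b\|^2=|a-b|^p$. Set $f_0(i)=v_{x_i}$ inside the string, and let $N$ be the least power of two that is at least $n^2m^2$. Every nonzero distance lies between $1$ and $nm^2$, so the analysis is unchanged. □

**Corollary 7 (Shift Distance).** *There is a sketch satisfying Theorem 2 that also gives, for fixed $x,y$ of equal length, a $1\pm\varepsilon$ approximation of $\operatorname{sh}(x,y)$ with probability at least $1-n^{-10}$.*

*Proof.* Add a new symbol $\#$ to the alphabet. Use Theorem 2 with length bound $n(n+1)$ and accuracy $\varepsilon/2$. Let $|x|=|y|=\ell$, and let $d_k$ be the Hamming distance between $y$ and the left rotation of $x$ by $k$ positions. By concatenation we obtain sketches of $x^{\ell+1}$ and $\#^ky^\ell\#^{\ell-k}$. These strings are at distance $\ell(1+d_k)$.

We thus learn $d_k$ with error at most $\varepsilon(1+d_k)/2$. If $d_k\ge1$, the error is at most $\varepsilon d_k$ and the estimate is at least $1/2$. If $d_k=0$, the estimate is below $1/2$. Replace every estimate below $1/2$ by $0$, and output the minimum over $k$. A union bound over $k$ gives the stated probability. □

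## 4. LOWER BOUND

We now show that linearity rules out a result like Theorem 2. Call a sketch $h$ *linear* if it is defined on integer vectors and, for every outcome of its randomness, $h(x+y)$ is determined by $h(x)$ and $h(y)$ whenever $|x|=|y|$. This includes sketches that are linear modulo $m$. On vectors of a given length, a linear sketch of $b$ bits identifies exactly the cosets of a subgroup of index at most $2^b$. We call this subgroup its *kernel*.

**Theorem 8.** *Let $n$ be large, $m=n^3$, and $t<\lfloor n/3\rfloor$. Let $h$ be a randomized linear sketch of $b$ bits that satisfies the following conditions.*

1. *Sketch: For $x,y\in\{0,\dots,m-1\}^n$, the sketches distinguish $H(x,y)\le t$ from $H(x,y)\ge\lfloor n/3\rfloor$ with probability at least $2/3$.*
2. *Homomorphism: Either $h(xy)$ is always determined by $h(x)$ and $h(y)$ for $|xy|\le n$, or the sketch of each rotation of $x\in\mathbb Z^n$ is always determined by $h(x)$.*

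*Then $b=\Omega(t/\log n)$. The same holds with $\operatorname{sh}$ in place of $H$.*

The idea is that a short linear sketch satisfies many sparse relations, and the homomorphism lets us move these relations to any location. As a result, a change on a few random positions can imitate a change on a third of the string.

*Proof.* Let $\ell=\lfloor n/3\rfloor$ and $q=\lceil4\ln(100n)\rceil$. Suppose for contradiction that $8bq\le t$. Fix the randomness of $h$, and let $K$ be its kernel on $\mathbb Z^n$.

There is a subgroup $K_0\subseteq\mathbb Z^\ell$ of index at most $2^b$ such that every vector of $K_0$, placed in any $\ell$ consecutive positions and padded with zeros, lies in $K$. For concatenation, take the kernel of $h$ on $\mathbb Z^\ell$. For rotation, take $\{v:v0^{n-\ell}\in K\}$.

**Sparse relations.** Draw $u_1,u_2,\dots$ independently and uniformly from $\{0,\dots,\ell-1\}$. Call step $k$ *new* if $\mathbf e_{u_k}$ is not congruent modulo $K_0$ to a combination of $\mathbf e_{u_1},\dots,\mathbf e_{u_{k-1}}$ with coefficients in $\{0,\pm1\}$. The vectors drawn at new steps have distinct subset sums modulo $K_0$, so at most $b$ steps are new. The probability that step $k$ is new does not increase with $k$. Hence step $2b+1$ is new with probability at most $1/2$.

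Fix a position $i$ with $\ell\le i<2\ell$. Draw a batch of $8b$ independent uniform positions from $\{0,\dots,n-1\}$. Consider the window of length $\ell$ starting at $i-u$, where $u$ is uniform in $\{0,\dots,\ell-1\}$. Since $\ell\ge n/4$, with probability at least $1/2$ the window contains at least $2b$ points of the batch. Given this, the offsets of the first $2b$ such points and the offset $u$ of $i$ are independent and uniform.

It follows that, with probability at least $1/4$, the vector $\mathbf e_i$ is congruent modulo $K$ to a vector of $\ell_1$ norm at most $2b$ supported on the batch.

Let $I$ be the union of $q$ independent batches, so that $|I|\le t$. Since $(3/4)^q\le1/(100n)$, with probability at least $0.99$ every position $\ell\le i<2\ell$ has such a representation on $I$. Let $z$ be the indicator vector of these positions. In that event, $z$ is congruent modulo $K$ to a vector $\tilde z$ supported on $I$ with $\|\tilde z\|_1\le2bn$.

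**Hard inputs.** Let $x$ be uniform in $\{0,\dots,m-2\}^I$ and zero outside $I$. Its distribution does not depend on $h$. Both $x$ and $x+z$ are valid inputs, and
$$H(x,0^n)\le t,\qquad H(x+z,0^n)\ge\ell .$$
When $\tilde z$ exists, $h(x+z)=h(x+\tilde z)$. Given $h$ and $I$, the total variation distance between $x$ and $x+\tilde z$ is at most $2bn/(m-1)\le0.01$.

The decoder's acceptance probabilities on $(x,0^n)$ and $(x+z,0^n)$ therefore differ by at most $0.02$. Condition 1 requires them to differ by at least $1/3$, a contradiction. Hence $b>t/(8q)$.

The string $0^n$ is fixed by all rotations, so the same proof applies to the shift distance. □

An $\alpha$-approximation distinguishes the two cases whenever $\alpha t<\lfloor n/3\rfloor$. It therefore needs $\Omega(n/(\alpha\log n))$ bits.

## 5. CONCLUSIONS AND OPEN QUESTIONS

Concatenation and accurate distance estimation can coexist in subpolynomial space. Over large alphabets, they cannot coexist with linearity. Three questions remain.

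First, is polylogarithmic size possible? Our loss comes from the cancellation in the signed energy, which may grow by a polylogarithmic factor at every level.

Second, can sketches be merged in time polynomial in their size? Our procedure takes time polynomial in the string length.

Third, the Karp–Rabin fingerprint also supports cancellation: the fingerprints of $xy$ and $x$ determine that of $y$. Our construction does not provide this operation, and we do not know whether a small distance-estimating sketch can.
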